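\documentclass[11pt]{article}
\usepackage{fullpage,mathtools,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\pth}{\mathrm{path}}
\newcommand{\dz}[1]{\langle #1\rangle}

\begin{document}
\title{How good can a splitting rule be in the smoothed setting?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanc, Lange, Qiao, and Tan (RANDOM 2021) showed that impurity-based heuristics can need depth $2^{\Omega(k)}$ to learn a depth-$k$ decision tree, even under a smoothed product distribution. We ask whether a better use of the same statistics, or of higher-order ones, would avoid this failure.

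Say that a splitting rule has \emph{order $h$} if its choice at a node is an arbitrary function of the label means conditioned on up to $h$ further variables, taken at that node and its ancestors. We show that in the smoothed setting the best depth achievable by order-$h$ rules is $2^{\Theta(k/h)}$, up to $\mathrm{poly}(k)$ factors. The lower bound holds against computationally unbounded rules that know the distribution exactly and read $2^{\Omega(k/h)}$ bits of every mean. The upper bound, $3k^2\,2^{k/(h+1)}$, is achieved by a simple deterministic rule that reads $O(k)$ bits of each. In particular, no rule based on the statistics of ID3 and CART achieves subexponential depth, and polynomial depth is achievable exactly when $h=\Omega(k/\log k)$.
\end{abstract}

\section{Introduction}

Top-down heuristics such as ID3, C4.5, and CART~\cite{Qui86,Qui93,BFSO84} do two things at each node of the tree they grow:
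\begin{enumerate}
\item {\sl Measure:} For every variable $x_i$, compute the mean label among the inputs that reach the node and have $x_i=0$, and likewise for $x_i=1$.
\item {\sl Choose:} Turn these means into a score using an impurity function, and query the variable with the best score.
\end{enumerate}
When such a heuristic fails, either step could be responsible. The measurements might point to a good split that the score overlooks, in which case we should look for a better score. Or they might not point to one at all, in which case we need to measure more, for instance by conditioning on several variables at once. This leads to the following question.

\begin{quote}
{\sl Suppose a heuristic may condition on $h$ variables at a time, and may use the results in any way. How deep a tree must it grow to learn a depth-$k$ decision tree?}\hfill$(\star)$
\end{quote}

\subsection{Background and prior work}

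\paragraph{The uniform distribution.} Here $(\star)$ has an uninformative answer. If the target is the parity of $h+1$ unknown variables, then all the measurements are identical until one of those variables is queried by luck. The depth therefore grows with the total number of variables.

\paragraph{Smoothed distributions.} This example disappears when the bias of each variable is randomly perturbed. Under such \emph{smoothed} product distributions, depth-$k$ decision trees on $n$ variables can be learned in time $\mathrm{poly}(n,2^k)$ by Fourier methods~\cite{KT08,KST09}. Brutzkus, Daniely, and Malach~\cite{BDM20} showed that impurity-based heuristics learn $k$-juntas at depth $k$, which gives depth $2^k$ for depth-$k$ trees. They conjectured that these heuristics also learn depth-$k$ trees efficiently. Blanc, Lange, Qiao, and Tan refuted this.

\begin{theorem}[\cite{BLQT21}; informal]\label{thm:blqt}
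There are depth-$k$ decision trees on which impurity-based heuristics need depth $2^{\Omega(k)}$ to reach small error, under every product distribution with biases bounded away from $0$ and $1$.
\end{theorem}

Their target is an addressing function: a few \emph{addressing bits} select one of many \emph{memory bits}. The purity gains of the addressing bits are exponentially smaller than those of the memory bits, so a greedy heuristic queries the memory bits first. But this same gap tells the two kinds of bits apart, and a rule that queried the low-gain variables first would succeed. Theorem~\ref{thm:blqt} thus exhibits a failure of the second step only. It leaves open whether some other rule, given the same measurements, learns every depth-$k$ tree at depth $O(k)$.

\subsection{This work: A tradeoff between order and depth}

An \emph{order-$h$ rule} sees the label means conditioned on up to $h$ further variables, at the current node and at all of its ancestors. It also knows the distribution exactly. From this information it chooses a variable in any way it likes. Our main result is that no such rule avoids exponential depth when $h$ is a constant.

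\begin{theorem}[Lower bound for all splitting rules; informal]\label{thm:lower-intro}
Let $h\le\gamma k/\log k$ for a small constant $\gamma$. For every order-$h$ rule there is a depth-$k$ target on which, in the smoothed setting, the rule still has error $\frac12-o(1)$ at depth $2^{\Omega(k/h)}$. This holds even if the rule reads $2^{\Omega(k/h)}$ bits of every mean.
\end{theorem}

Some limit on precision is necessary. Two distinct targets almost surely have distinct means under a smoothed distribution, so the exact mean at the root already identifies the target. This is also the main obstacle in the proof: we cannot exhibit two targets with the same statistics, as one does under the uniform distribution.

The exponent $k/h$ is correct up to a constant factor.

\begin{theorem}[A matching rule; informal]\label{thm:upper-intro}
For every $h\ge1$ there is a deterministic order-$h$ rule that, in the smoothed setting, learns every depth-$k$ decision tree at depth $3k^2\,2^{k/(h+1)}$. It reads $O(k)$ bits of each mean.
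\end{theorem}

For $h=1$ the rule queries any variable that affects the mean label, checks which other variables now have a different effect than before, and queries all of them if there are few. It uses only the measurements that ID3 already makes, and improves the bound of $2^k$ to $O(k^22^{k/2})$.

The usual way to exploit higher-order statistics is to maximize the purity gain $h$ levels ahead. We also show that this does not achieve the tradeoff: it still needs depth $2^{\Omega(k)}$ for all $h\le k/8$ (Proposition~\ref{prop:lookahead}). At $h=k/\log k$, lookahead needs exponential depth while the rule of Theorem~\ref{thm:upper-intro} needs polynomial depth.

\subsection{Related Work}

Tan, Klusowski, and Balasubramanian~\cite{TKB24} prove sample complexity lower bounds for a broad class of greedy criteria that examine one variable at a time. They work under the uniform distribution, and their hard targets are juntas, which smoothing makes easy. Blanc, Gupta, Lange, and Tan~\cite{BGLT20} give a higher-order criterion with guarantees for all targets under the uniform distribution; for trees of size $2^k$ and constant error it has order $\Theta(k)$. Theorem~\ref{thm:lower-intro} shows that even after smoothing, polynomial depth requires nearly this order. Lookahead heuristics are studied in~\cite{MS95,EM04,GLHT26}. A different hierarchy, in the number of candidate splits that are explored recursively, appears in~\cite{BLP23}; those algorithms fall outside our model.

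Our rules are restricted statistical query algorithms~\cite{Kea98}. General statistical query lower bounds cannot give Theorem~\ref{thm:lower-intro}, because the algorithms of~\cite{KT08,KST09} learn our targets efficiently by estimating Fourier coefficients.

We borrow several ideas. The use of an addressing function whose addressing bits are never queried comes from~\cite{BLQT21}, and Proposition~\ref{prop:lookahead} uses their construction. Fact~\ref{fact:anti} is a form of the anti-concentration lemma of Kalai and Teng~\cite{KT08}. Lemma~\ref{lem:dense} is an analogue for polynomials of the density of random subset sums~\cite{Lue98}, and its proof follows Kaufman's energy argument for projections~\cite{Kau68}. We bound characteristic functions in the manner of Hal\'asz~\cite{Hal77}. Lemma~\ref{lem:hit} is a variant of the observation that certificates meet maximal monomials, used by Nisan and Smolensky (see~\cite{BdW02}) and by Midrij\=anis~\cite{Mid04}.

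\section{Preliminaries}

Targets are functions $f:\zo^n\to\{\pm1\}$. We identify every real function on $\zo^n$ with its multilinear extension, and all polynomials on $\zo^n$ are multilinear. An \emph{integer polynomial} is one with integer coefficients, or equivalently with integer values on $\zo^n$. We write $\chi_S(x)=\prod_{i\in S}(2x_i-1)$ and $\partial_S=\prod_{i\in S}\partial/\partial x_i$. The product distribution with mean vector $p$ is $\D_p$.

\begin{definition}[Smoothed distributions]
Fix $c,\delta>0$. A random vector $p$ is \emph{$(c,\delta)$-smoothed} if its coordinates are independent and each $p_i$ is uniform on a fixed interval of length $2c$ contained in $[\delta,1-\delta]$.
\end{definition}

A \emph{restriction} $\pi$ fixes some variables and leaves the others \emph{free}. We identify a node of a tree with the restriction on the path to it, and write $f_\pi$ for the restricted function. Let $p^\pi$ be $p$ with the fixed coordinates replaced by their values, so that $\E_{x\sim\D_p}[F(x)\mid\pi]=F(p^\pi)$.

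\begin{definition}[Order-$h$ rules]
The \emph{view} of a polynomial $F$ at $\pi$ is the list of values $F(p^{\pi'})$, where $\pi'$ ranges over the extensions of $\pi$ by at most $h$ variables. An \emph{order-$h$ rule with precision $b$} is given $k$, $p$, the path to the current node, and the views of the target at all nodes of that path, with each entry rounded to the nearest multiple of $2^{-b}$. As an arbitrary, possibly randomized, function of these, it either stops or chooses a free variable to query.
\end{definition}

\begin{remark}
As in~\cite{BLQT21}, the means are population quantities. We do not analyze the sampling noise of a finite dataset. For scale, estimating a mean to $b$ bits generally takes $2^{\Omega(b)}$ examples.
\end{remark}

If $S$ is free in $\pi$, then
\begin{equation}\label{eq:alt}
\partial_SF(p^\pi)=\sum_{u\in\zo^S}(-1)^{|S|-|u|}F(p^{\pi,\,x_S=u}).
\end{equation}
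Conversely, by Taylor's formula, the derivatives $\partial_SF(p^\pi)$ with $S$ free and $|S|\le h$ determine the view at $\pi$. If $\pi'$ extends $\pi$ by $x_i=u$ and $S$ is free in $\pi'$, then
\begin{equation}\label{eq:step}
\partial_SF(p^{\pi'})=\partial_SF(p^\pi)+(u-p_i)\,\partial_{S\cup\{i\}}F(p^\pi).
\end{equation}

\begin{fact}\label{fact:anti}
If $q$ is a nonzero integer polynomial of degree at most $d$ and $p$ is $(c,\delta)$-smoothed, then $\E\,|q(p)|^{-1/2}\le(2/\sqrt c)^d$.
\end{fact}

\begin{proof}
This is clear for constant $q$. Otherwise choose $i$ with $\partial_iq\not\equiv0$. For every real $z$ we have $\E\,|p_i-z|^{-1/2}\le2/\sqrt c$. Integrating over $p_i$ first gives $\E\,|q(p)|^{-1/2}\le(2/\sqrt c)\,\E\,|\partial_iq(p)|^{-1/2}$, and we induct on the degree.
\end{proof}

\section{Proof overview and formal statements of our results}

By~\eqref{eq:step}, a rule that compares consecutive views learns some derivatives of order $h+1$. It learns each of them only once along a path, since doing so uses up one of the variables involved. Both of our bounds rest on this observation.

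For the lower bound, it implies that a random polynomial $G$ of degree $h+1$ has a fresh random coefficient for everything that the rule measures. Hence $G$ hides any much smaller function that is added to it (Section~\ref{sec:warmup}). Since $G$ is not a decision tree, we round it to one. We pick a secret set $A$ of about $k/2$ addressing bits, and at each address we store a random signed parity of at most $h+1$ other variables, chosen so that the result equals $G$ in expectation. No tree can predict this function without querying $A$.

The rounding changes the views only slightly. However, the change is much larger than the rule's precision, and it is not independent of $G$. To handle this, we split the change into a part that is independent of $G$ and a much smaller remainder. We then show that the first part has a smooth distribution, down to doubly exponentially small scales, and so absorbs the remainder. This step needs $p$ to be arithmetically generic, and here smoothing works in favor of the lower bound.

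\begin{theorem}[Formal version of Theorem~\ref{thm:lower-intro}]\label{thm:lower}
For all $c,\delta>0$ there is a $\gamma>0$ such that the following holds for all sufficiently large $k$. Let $h\ge1$ satisfy $\ell\coloneqq\lfloor\gamma k/(h+1)\rfloor\ge4\log_2k$, and let $n=2^\ell$. There is a distribution over depth-$k$ decision trees $f:\zo^n\to\{\pm1\}$ with the following property. For every $(c,\delta)$-smoothed $p$ and every order-$h$ rule with precision $b\le n$, the tree grown to depth at most $\sqrt n$ has expected error at least $\frac12-n^{-1/4}$ under $\D_p$, however its leaves are labeled.
\end{theorem}

The expectation is over $f$, $p$, and the rule's randomness, which are independent. By averaging, each rule fails on some fixed target that is chosen before the perturbation.

For the upper bound, smoothing lets a rule decide which derivatives of the target vanish identically. We show that each query either destroys many of the nonvanishing derivatives of order $h+1$, or reveals a small set of variables that meets every path of the target tree.

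\begin{theorem}[Formal version of Theorem~\ref{thm:upper-intro}]\label{thm:upper}
For all $1\le h\le k$ and $c,\delta,\eps\in(0,\frac12)$ there is a deterministic order-$h$ rule with precision $O(k\log\frac1c+\log\frac1{\eps\delta})$ and the following guarantee. For every $n$, every depth-$k$ decision tree $f$ on $n$ variables, and every $(c,\delta)$-smoothed $p$, it builds a tree of depth at most $3k^2\,2^{k/(h+1)}$ with expected error at most $\eps$.
\end{theorem}

\section{Warm-Up: Hiding Behind a Random Polynomial}\label{sec:warmup}

Let $r=h+1$ and $N=n^r$, with $n\ge2$. There are at most $N$ subsets of $[n]$ of size at most $r$. For a parameter $s>0$, let
\begin{equation}\label{eq:G}
G=\sum_{|S|\le r}g_S\chi_S,\qquad\text{with the $g_S$ independent and uniform on $[-s,s]$.}
\end{equation}
Fix $p$, an input $x$, a depth $D\le n$, and a deterministic order-$h$ rule. Extend the rule so that it chooses a free variable whatever numbers it is shown. For any polynomial $F$, let $\pth(F)$ be the sequence of $D$ variables that the rule queries on $x$ when it is shown the views of $F$.

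\begin{lemma}\label{lem:mask}
If $P$ is a fixed polynomial with $|P|\le\eta$ on $\zo^n$, then
\[\tv\big(\pth(G+P),\,\pth(G)\big)\le N^3\eta/s.\]
\end{lemma}

\begin{proof}
Fix a sequence $\omega$ of $D$ distinct variables, and let $\pi_t$ fix the first $t$ of them according to $x$. We first imitate $P$ along $\omega$ by a polynomial of degree at most $r$. Let $P_\omega=\sum_{|S|\le r}e_S\prod_{i\in S}(x_i-p_i)$, where
\[
e_S=\begin{cases}
\partial_SP(p)&\text{if $|S|\le h$,}\\
\partial_SP(p^{\pi_{t-1}})&\text{if $|S|=r$ and $\omega$ first meets $S$ at step $t$,}\\
0&\text{if $|S|=r$ and $\omega$ never meets $S$.}
\end{cases}
\]
We claim that $\partial_SP_\omega(p^{\pi_t})=\partial_SP(p^{\pi_t})$ whenever $S$ is free in $\pi_t$ and $|S|\le h$. This holds for $t=0$. For the inductive step, apply~\eqref{eq:step} with $i$ the $t$-th variable of $\omega$. The derivatives $\partial_{S\cup\{i\}}$ of the two polynomials agree at $p^{\pi_{t-1}}$, by induction if $|S|<h$ and by the definition of $e_{S\cup\{i\}}$ if $|S|=h$. This proves the claim. So $P$ and $P_\omega$ have the same views along $\omega$, and $\pth(G+P)=\omega$ if and only if $\pth(G+P_\omega)=\omega$.

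By~\eqref{eq:alt}, $|e_S|\le2^r\eta\le N\eta$. Thus $|P_\omega|\le N^2\eta$ on $\zo^n$, and the same bound holds for its coefficients in the basis $\{\chi_S\}$. The coefficient vector of $G+P_\omega$ is therefore uniform on a translated cube that contains $\{g:\|g\|_\infty\le s-N^2\eta\}$. It follows that
\[
\Pr[\pth(G+P)=\omega]\ge\Pr\big[\pth(G)=\omega\text{ and }\|g\|_\infty\le s-N^2\eta\big].
\]
Summing over $\omega$, the distance is at most $\Pr[\|g\|_\infty>s-N^2\eta]\le N^3\eta/s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{The Construction}

We keep $r=h+1$ and $N=n^r$, and set $m=\lfloor k/2\rfloor$. We assume $\gamma\le1/20$. Since $N\le2^{\gamma k}$ and $n\ge k^4$, we have $N^{O(1)}=2^{o(n)}$. Implicit constants in this section depend only on $c$ and $\delta$, and not on $\gamma$ or $h$. Let $C$ be the constant of Lemma~\ref{lem:generic} below, which likewise does not depend on $\gamma$ or $h$, and set
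\[\beta=N^{-2C-8},\qquad s=\beta/N^2.\]
We choose $\gamma$ small enough that
\begin{equation}\label{eq:gamma}
(1-\delta^2)^{m/2}\le s/N^7.
\end{equation}
The target is drawn as follows.
\begin{enumerate}
\item Draw $G$ as in~\eqref{eq:G}, and independently a uniformly random set $A\subseteq[n]$ of size $m$. Write inputs as $(a,y)$, where $a\in\zo^A$ is the \emph{address}.
\item Let $\cT=\{T\subseteq[n]\setminus A:|T|\le r\}$, and write $G(a,y)=\sum_{T\in\cT}G_T(a)\chi_T(y)$.
\item Independently for each address $a$, draw $T_a$ uniformly from $\cT$, and then a sign $\sigma_a\in\{\pm1\}$ with mean $|\cT|\,G_{T_a}(a)$. This mean has absolute value at most $N^2s=\beta$.
\item Let $f(a,y)=\sigma_a\chi_{T_a}(y)$.
\end{enumerate}
Then $f$ has a decision tree of depth $m+r\le k$. Writing $w_a=\prod_{i\in A}x_i^{a_i}(1-x_i)^{1-a_i}$ for the indicator of address $a$, we have $f=\sum_a\sigma_aw_a\chi_{T_a}$. We use the same notation $w_u$ for assignments $u$ to subsets of $A$.

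Given $A$ and $p$, let $t_i=x_i-p_i$ and $t^U=\prod_{i\in U}t_i$. The products $t^U\chi_T$ with $U\subseteq A$ and $T\subseteq[n]\setminus A$ form a basis for all polynomials. Let $\|F\|$ be the sum of the absolute values of the coefficients of $F$ in this basis. Then $|F|\le\|F\|$ on $[0,1]^n$, and the norm is multiplicative for polynomials on disjoint sets of variables.

Finally, let $\nu^2=\sum_aw_a(p)^2=\prod_{i\in A}(p_i^2+(1-p_i)^2)$. Each factor is at most $1-\delta^2$, and each of its two terms is at most a $1-\delta^2$ fraction of it. So~\eqref{eq:gamma} gives the first two of the following bounds, and the third is immediate:
\begin{equation}\label{eq:w}
\nu\le s/N^7,\qquad w_a(p)\le\nu s/N^7,\qquad|\partial_Uw_a(p)|\le\min\{1,\ \delta^{-|U|}w_a(p)\}.
\end{equation}

\subsection{Small Integer Polynomials Approximate Every Real Number}

A \emph{block} is a set of $2\ell$ variables of $A$.

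\begin{lemma}\label{lem:dense}
There is an integer $H=n^{O(1)}$ such that each fixed block is \emph{good} with probability at least $1-n^{-2}$ over $p$, in the following sense. For every real $z$ there is an integer polynomial $q$ on the block with
\[|q(p)-z|\le2^{-10n}\qquad\text{and}\qquad\|q-q(p)\|\le H.\]
\end{lemma}

\begin{proof}
We first find, for some $H_0=n^{O(1)}$ and each $j\in[10n]$, an integer polynomial $q_j$ on the block with
\begin{equation}\label{eq:scales}
|q_j|\le2\text{ on the cube}\qquad\text{and}\qquad2^{-j}/H_0<|q_j(p)|\le2^{-j}.
\end{equation}
Say that $x_1$ belongs to the block. Let $\phi,\psi,\phi',\psi'$ be independent uniformly random $\zo$-valued functions of its other $2\ell-1$ variables, and put $u=\phi-\phi'$ and $v=\psi-\psi'$. Our candidate is $q=x_1u+v$. For fixed $p$, the number $q(p)$ is the difference of two i.i.d.\ variables in $[0,2)$. Cutting this range into $2^{j+1}$ equal intervals and applying Cauchy--Schwarz gives
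\begin{equation}\label{eq:collide}
\Pr_{u,v}\big[|q(p)|\le2^{-j}\big]\ge2^{-j-1}.
\end{equation}

Next we show that $q(p)$ is rarely much smaller than this. For fixed $u$, $v$, and all coordinates of $p$ except $p_1$, and for any $\eta>0$,
\[
\Pr_{p_1}\big[|q(p)|\le\eta\big]\le\frac{2\eta}{c\max\{|u(p)|,|v(p)|\}}\le\frac{2\eta}{c}\,|u(p)|^{-1/2}|v(p)|^{-1/2}.
\]
Indeed, if $|v(p)|\le2|u(p)|$ then the event confines $p_1$ to an interval of length $2\eta/|u(p)|$. Otherwise it forces $|v(p)|\le2\eta$, in which case the bound is at least $1$.

Let $I=\E_u\big[|u(p)|^{-1/2};\,u\not\equiv0\big]$, which does not depend on $p_1$. By Fact~\ref{fact:anti} and Markov's inequality, $I\le n^3(4/c)^\ell=n^{O(1)}$ except with probability $n^{-3}$. Fix the coordinates other than $p_1$ so that this holds. Since $u$ and $v$ are independent,
\[
\E_{p_1}\Pr_{u,v}\big[|q(p)|\le2^{-j}/H_0,\ u\not\equiv0,\ v\not\equiv0\big]\le\frac{2I^2}{cH_0}\,2^{-j}.
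\]
For a suitable $H_0=n^{O(1)}$, Markov's inequality shows that the inner probability is below $2^{-j-2}$ except with probability $n^{-4}$ over $p_1$. Also, $u$ or $v$ vanishes identically with probability at most $2^{1-n^2/2}<2^{-j-2}$. Comparing with~\eqref{eq:collide}, some choice of $u$ and $v$ satisfies~\eqref{eq:scales}. The total failure probability over all $j$ is at most $11n^{-3}\le n^{-2}$.

Given $z$, start from the constant $\lfloor z\rfloor$. For $j=1,\dots,10n$, add an integer multiple of $q_j$ that reduces the error at $p$ from at most $2^{1-j}$ to at most $2^{-j}$. A multiplier of absolute value at most $2H_0$ suffices. By~\eqref{eq:alt}, $\|q_j\|\le2\cdot3^{2\ell}\le2n^4$, so we may take $H=\lceil40n^5H_0\rceil$.
\end{proof}

\subsection{No Large Functional is Nearly Integral on the Addresses}

A \emph{functional} on $B\subseteq A$ is a map $L(q)=\sum_{U\subseteq B}L_U\,\partial_Uq(p)$, defined on polynomials in the variables of $B$, whose real coefficients satisfy $L_U=0$ for $|U|>r$. Thus $L(t^U)=L_U$. Let $|L|=\max_U|L_U|$, and let $\dz z$ denote the distance from $z$ to the nearest integer.

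\begin{lemma}\label{lem:witness}
Suppose that $B\subseteq A$ contains $2r+1$ disjoint good blocks and that $2^{|B|}\le N^6$. For some $C'=O(1)$, every functional $L$ on $B$ with $|L|\le2^{9n}$ satisfies
\[\max_{u\in\zo^B}\dz{L(w_u)}\ge N^{-C'}\min\{1,|L|\}.\]
\end{lemma}

\begin{proof}
Let $\eta=\min\{1,|L|\}$, which we may assume is positive. We construct an integer polynomial $q$ on $B$ with $\|q\|\le N^{O(1)}$ and $\eta/4\le L(q)\le3\eta/4$. This suffices, because $q=\sum_uq(u)w_u$ with integer $q(u)$, and so
\[\eta/4\le\dz{L(q)}\le\|q\|\sum_u\dz{L(w_u)}.\]

\paragraph{Finding the highest order that matters.} Let $M=4rH$ and $\Lambda_j=\max_{|U|\ge j}|L_U|$. Let $j$ be the largest integer with $\Lambda_j\ge\eta(8M)^{-j}$. Then $0\le j\le r$ and $\Lambda_{j+1}<\eta(8M)^{-j-1}$, so $\Lambda_j=|L_U|$ for some $U$ of size exactly $j$. At least $r+1$ of the good blocks are disjoint from $U$. Assign a different one to each $i\in U$, and keep one more in reserve.

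\paragraph{Removing the lower orders.} For $i\in U$, let $q_i$ be the polynomial on its block that Lemma~\ref{lem:dense} provides for the number $Mp_i$. Put $\rho_i=q_i-q_i(p)$ and
\[e=\prod_{i\in U}(t_i-\rho_i/M).\]
Every monomial $t^V$ of $e$ has $|V|\ge j$, and $\|e-t^U\|\le(1+\frac1{4r})^r-1\le\frac12$. Hence $|L(e)|\ge\Lambda_j/2$.

\paragraph{Rescaling.} Let $z=\eta/(2M^jL(e))$, so that $|z|\le8^j$. Let $q_0$ be the polynomial on the reserved block that Lemma~\ref{lem:dense} provides for $z$, and put $\rho_0=q_0-q_0(p)$ and $\tilde q=M^j(z+\rho_0)e$. Every monomial $t^V$ of $\rho_0e$ has $|V|\ge j+1$, so
\[|L(\tilde q)-\eta/2|=M^j|L(\rho_0e)|\le M^j\cdot2H\cdot\Lambda_{j+1}\le\eta/8.\]
Now let $q=q_0\prod_{i\in U}(Mx_i-q_i)$. Its factors use disjoint variables, so it is an integer polynomial. They differ from the factors $z+\rho_0$ and $Mt_i-\rho_i$ of $\tilde q$ by constants of size at most $2^{-10n}$. In both products, the first factor has norm at most $8^r+H+1$ and the others have norm at most $2M=n^{O(1)}$. Therefore $\|q\|\le N^{O(1)}$ and $\|q-\tilde q\|\le2^{-10n}N^{O(1)}$. Since $|L|\le2^{9n}\eta$, we get $|L(q)-L(\tilde q)|\le\eta/8$, as required.
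\end{proof}

We now apply Lemma~\ref{lem:witness} once for each setting of the addressing bits outside $B$.

\begin{lemma}\label{lem:generic}
Let $C=C'+7$ and $K=\lceil N^C/\nu\rceil$. For each $A$, with probability at least $1-1/n$ the vector $p$ is \emph{generic for $A$}, meaning that every functional $L$ on $A$ with $K\le|L|\le2^{8n+1}$ satisfies
\[\sum_{a\in\zo^A}\dz{L(w_a)}^2\ge N^5.\]
\end{lemma}

\begin{proof}
Fix $2r+1$ disjoint blocks in $A$. This is possible because they use at most $5r\ell\le k/4$ variables. By Lemma~\ref{lem:dense} they are all good with probability at least $1-1/n$, and we assume that they are.

Given $L$, let $U^*$ maximize $|L_U|\,n^{|U|}$. Then $|L_{U^*}|\ge K/N$, and $|L_{U^*\cup V}|\le n^{-|V|}|L_{U^*}|$ for $V$ disjoint from $U^*$. Let $B$ be the union of $U^*$ and the blocks, so that $2^{|B|}\le N^6$. For $a'\in\zo^{A\setminus B}$, the map $L^{a'}(q)=L(w_{a'}q)$ is a functional on $B$ with coefficients
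\[L^{a'}_U=\sum_{V\subseteq A\setminus B}L_{U\cup V}\,\partial_Vw_{a'}(p).\]
The last bound in~\eqref{eq:w} also holds for $w_{a'}$. It gives $|L^{a'}|\le N|L|\le2^{9n}$, and
\[
|L^{a'}_{U^*}|\ge w_{a'}(p)\,|L_{U^*}|\Big(1-\sum_{j\ge1}\Big(\frac m{\delta n}\Big)^j\Big)\ge\frac{w_{a'}(p)K}{2N}.
\]
Each $a'$ extends to at most $N^6$ addresses $a$, and these have $w_a(p)\le w_{a'}(p)$. So Lemma~\ref{lem:witness} yields
\[
\sum_a\dz{L(w_a)}^2\ge N^{-2C'}\sum_{a'}\min\Big\{1,\frac{w_{a'}(p)K}{2N}\Big\}^2\ge N^{-2C'-6}\sum_a\min\Big\{1,\frac{w_a(p)K}{2N}\Big\}^2.
\]
By~\eqref{eq:w}, $w_a(p)K\le1$ for every $a$. The right side therefore equals $N^{-2C'-8}\nu^2K^2/4\ge N^6/4\ge N^5$.
\end{proof}

\subsection{The Rounding Error is Almost Independent of $G$}

We need two standard facts from Fourier analysis on $\R/\Z$; see~\cite{Zyg59}. The Fej\'er kernel $\mathsf F_Q$ is a probability density with Fourier coefficients $\max\{0,1-|j|/Q\}$, and $\mathsf F_Q(u)\le1/(4Qu^2)$ for $|u|\le\frac12$. Bernstein's inequality states that a trigonometric polynomial $\varphi$ of degree at most $J$ satisfies $\|\varphi'\|_{L^1}\le2\pi J\|\varphi\|_{L^1}$.

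\begin{lemma}\label{lem:shift}
Let $X$ and $Z$ be independent random elements of $(\R/\Z)^d$, where $Z$ has i.i.d.\ coordinates with density $\mathsf F_Q$. For an integer $K\ge1$, let $\xi=\sum|\E\,e^{2\pi i\,\theta\cdot X}|$, where the sum is over $\theta\in\Z^d$ with $K<\|\theta\|_\infty\le Q$. Then for every $v\in\R^d$,
\[\tv(X+Z+v,\ X+Z)\le20K\|v\|_1+d\xi.\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $X+Z$, and let $\varphi_j$ be its convolution in coordinate $j$ with $2\mathsf F_{2K}-\mathsf F_K$. This kernel has $L^1$ norm at most $3$ and degree at most $2K$. Its Fourier coefficients lie in $[0,1]$ and equal $1$ on $[-K,K]$. Hence $\|\varphi-\varphi_j\|_{L^\infty}\le\xi$, and Bernstein's inequality gives $\|\partial_j\varphi_j\|_{L^1}\le12\pi K$. Shifting coordinate $j$ by $v_j$ thus changes $\varphi$ by at most $12\pi K|v_j|+2\xi$ in $L^1$. Sum over $j$ and divide by two.
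\end{proof}

Let $\V$ be the span of the basis polynomials $t^U\chi_T$ with $|U|\le r$ and $|T|\le r$. We identify it with $\R^d$, where $d\le N^2$. Let $\bar F$ denote $F$ with the terms having $|U|>r$ deleted. Then $\bar f\in\V$ and $\bar G=G\in\V$. Since $t_i$ vanishes at $p^\pi$ whenever $x_i$ is free,
\begin{equation}\label{eq:trunc}
\text{$f$ and $\bar f$ have the same view at every node that fixes no variable of $A$.}
\end{equation}

\begin{lemma}\label{lem:decouple}
Fix $A$ and a vector $p$ that is generic for $A$, and let $\zeta=N^22^{-4n}$. There are random $R,Z\in\V$, defined jointly with $G$ and $f$, such that:
\begin{enumerate}
\item $(R,Z)$ is independent of $G$;
\item $\E\|R\|\le s/N^4$, \ $\Pr[\|Z\|>\zeta]\le\zeta$, \ and \ $\E\|\bar f\|=O(1/N)$;
\item $\tv(\bar f+Z,\ G+R+Z)=O(1/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We generate the signs in an equivalent way. Mark each address independently with probability $\beta$. A marked address receives a sign with mean $|\cT|\,G_{T_a}(a)/\beta$, and an unmarked address receives a uniform sign. Call the marks together with the sets $T_a$ the \emph{layout}. Then $\bar f=G+E+R$, where
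\[
E=\sum_{a\text{ marked}}\sigma_a\bar w_a\chi_{T_a}-G\qquad\text{and}\qquad R=\sum_{a\text{ unmarked}}\sigma_a\bar w_a\chi_{T_a}.
\]
Let $Z$ be independent of everything else, with i.i.d.\ coordinates in $[-\frac12,\frac12)$ of density $\mathsf F_Q$, where $Q=2^{8n}$. Item~1 is clear.

\paragraph{Sizes.} Given $G$, the sum over marked addresses has mean $\sum_a\bar w_a\,G(a,\cdot)=\bar G=G$. So each coordinate of $E$ or $R$ is a centered sum of independent terms, one for each address. By~\eqref{eq:w}, its variance is at most $\beta\delta^{-2r}\nu^2$ for $E$, and at most $\delta^{-2r}\nu^2$ for $R$. Since $\delta^{-r}\le N$,
\begin{equation}\label{eq:sizes}
\E\|E\|\le N^3\sqrt\beta\,\nu\qquad\text{and}\qquad\E\|R\|\le N^3\nu\le s/N^4.
\end{equation}
Also $\|G\|\le3^rNs\le\beta$, and each coordinate of $Z$ exceeds $2^{-4n}$ in absolute value with probability at most $2^{-4n}$. This proves item~2.

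\paragraph{Fourier decay.} Let $\theta=(\theta_{U,T})\in\Z^d$ satisfy $K<\|\theta\|_\infty\le Q$. Choose a set $T$ for which some $|\theta_{U,T}|$ equals $\|\theta\|_\infty$, and let $L$ be the functional with $L_U=2\theta_{U,T}$. Averaging over the unmarked signs gives
\[
\big|\E[e^{2\pi i\,\theta\cdot R}\mid\text{layout}]\big|\le\prod_{a\text{ unmarked},\ T_a=T}|\cos(\pi L(w_a))|.
\]
Each address enters this product independently, with probability at least $1/(2N)$. Since $|\cos\pi z|\le1-4\dz z^2$ and $p$ is generic, the expectation of the product is at most
\[\prod_a\Big(1-\frac{2\dz{L(w_a)}^2}N\Big)\le e^{-N^4}.\]
Let $\xi$ be the quantity in Lemma~\ref{lem:shift} for the distribution of $R$ given the layout. Then $d\cdot\E\,\xi\le N^2(2Q+1)^{N^2}e^{-N^4}\le1/N$.

\paragraph{Absorbing $E$.} Condition on the layout, on $G$, and on the marked signs. This fixes $G$ and $E$, while the unmarked signs remain uniform. Apply Lemma~\ref{lem:shift} with $X=R$ and $v=E$, and then average using~\eqref{eq:sizes}. The reductions of $G+E+R+Z$ and $G+R+Z$ modulo $\Z^d$ are at distance at most
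\[20K\cdot N^3\sqrt\beta\,\nu+1/N\le40N^{C+3}\sqrt\beta+1/N=41/N.\]
By the size bounds above and Markov's inequality, both vectors lie in $(-\frac12,\frac12)^d$ except with probability $O(1/N)$. This proves item~3.
\end{proof}

\subsection{Addressing Bits are Rarely Queried}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may fix the rule's randomness. Growing a tree further does not increase its error under the best labeling, so we may also assume that every path has length $D=\lfloor\sqrt n\rfloor$. Draw $x\sim\D_p$, define $\pth(\cdot)$ as in Section~\ref{sec:warmup}, and say that $F$ \emph{hits} if $\pth(F)$ contains a variable of $A$.

\paragraph{The target rarely hits.} Condition on $A$, on a vector $p$ that is generic for $A$, and on $x$. By~\eqref{eq:trunc}, $f$ hits if and only if $\bar f$ does. Call $F$ \emph{borderline} if, for some restriction $\pi$, the value $F(p^\pi)$ is within $\zeta$ of an odd multiple of $2^{-b-1}$. If $\|Z\|\le\zeta$ and $\bar f+Z$ is not borderline, then $\bar f$ and $\bar f+Z$ have the same rounded views everywhere. So Lemma~\ref{lem:decouple} gives
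\[\Pr[f\text{ hits}]\le\Pr[G+R+Z\text{ hits}]+\Pr[G+R+Z\text{ is borderline}]+O(1/N).\]
The constant term $g_\emptyset$ is uniform on $[-s,s]$ and independent of the rest of $G+R+Z$. A union bound over the $3^n$ restrictions shows that the borderline probability is at most $3^n\cdot2\zeta(2^b+1/s)=O(1/N)$. Applying Lemma~\ref{lem:mask} conditionally on $P=R+Z$ gives
\[
\Pr[G+R+Z\text{ hits}]\le\Pr[G\text{ hits}]+\frac{N^3(\E\|R\|+\zeta)}s+\zeta=\Pr[G\text{ hits}]+O(1/N).
\]
Now average over $A$, $p$, and $x$, paying $1/n$ for non-generic $p$. Since $\pth(G)$ is independent of $A$,
\[\Pr[f\text{ hits}]\le Dm/n+O(1/n)\le\tfrac12n^{-1/4}+O(1/n).\]

\paragraph{Leaves that miss $A$ are nearly unbiased.} Let $\pi$ be the leaf that $x$ reaches. Whatever its label, the conditional error at $\pi$ is at least $\frac12-\frac12|f(p^\pi)|$. If $f$ does not hit, then $|f(p^\pi)|=|\bar f(p^\pi)|\le\|\bar f\|$, which has expectation $O(1/N)$ for generic $p$. The expected error is therefore at least $\frac12-\frac14n^{-1/4}-O(1/n)\ge\frac12-n^{-1/4}$.
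\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Call a nonempty set $S$ an \emph{interaction} of $f$ if $\partial_Sf\not\equiv0$. An \emph{extension} of $S$ is a variable $j\notin S$ such that $S\cup\{j\}$ is also an interaction. Restricting a variable creates no new interactions, and it destroys all those containing that variable. Writing $f$ as a sum over the leaves of a decision tree shows that every interaction lies within some root-to-leaf path. So a depth-$k$ tree has at most $2^k\binom kj$ interactions of size $j$.

\begin{lemma}\label{lem:hit}
If $S$ is an interaction of $f$, then fixing $S$ and all of its extensions, in any way, lowers the optimal decision tree depth of $f$ by at least one.
\end{lemma}

\begin{proof}
It suffices to show that these variables meet every root-to-leaf path $\pi$ of an optimal tree. Suppose that $\pi$ avoids them. The polynomial $\partial_Sf$ depends only on the extensions of $S$, so $\partial_Sf=(\partial_Sf)_\pi=\partial_S(f_\pi)$. This is zero because $f_\pi$ is constant, a contradiction.
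\end{proof}

Let $W=k\,2^{k/(h+1)}$. Our rule works in rounds. A round that starts at node $\pi$ proceeds as follows, with ties broken lexicographically.
\begin{enumerate}
\item {\sl Probe:} If $f_\pi$ has no interaction of size one, then it is constant; stop and label the leaf with the sign of the mean. Otherwise query a variable $x_i$ such that $\{i\}$ is an interaction of $f_\pi$.
\item {\sl Compare:} Determine the interactions of $f_\pi$ that contain $i$ and have size at most $h+1$.
\item {\sl Sweep:} If some interaction $S\ni i$ of $f_\pi$ has size at most $h$ and at most $W$ extensions, query the rest of $S$ and all of those extensions.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathsf T$ be the tree obtained when all interactions are determined correctly. It depends on $f$ but not on $p$.

\paragraph{Depth.} Fix a path of $\mathsf T$. By Lemma~\ref{lem:hit}, at most $k$ of its rounds sweep, and each of these makes at most $h+W$ queries. In a round that probes but does not sweep, every interaction that contains $i$ and has size at most $h$ has more than $W$ extensions. Extending $\{i\}$ one variable at a time, we find more than $W^h/h!$ interactions of size $h+1$ that contain $i$. The probe destroys all of them. Initially there are at most $2^k\binom k{h+1}\le W^{h+1}/(h+1)!$ interactions of this size, so there are at most $W$ such rounds. The depth is at most $k(h+W)+W\le3kW$.

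\paragraph{Reading the interactions from the views.} By~\eqref{eq:alt}, a rounded view gives each derivative of order at most $h$ to within $2^{h-b}$. By~\eqref{eq:step}, the views before and after the probe give each $\partial_Sf(p^\pi)$ with $i\in S$ and $|S|\le h+1$ to within $\tau\coloneqq2^{h+1-b}/\delta$. The rule declares $S$ to be an interaction when its estimate exceeds $\tau$ in absolute value, and it stops at depth $\lfloor3kW\rfloor$ in any case.

Call a node $\pi$ of $\mathsf T$ \emph{bad} if some interaction $S$ of $f_\pi$ has $|\partial_Sf_\pi(p)|\le2\tau$. If the path of an input in $\mathsf T$ has no bad node, then the rule follows that path and classifies the input correctly. There are at most $4^k$ interactions, so Fact~\ref{fact:anti} and Markov's inequality give
\[\Pr_p[\pi\text{ is bad}]\le4^k\sqrt{2\tau}\,(2/\sqrt c)^k.\]
Whether $\pi$ is bad depends only on the coordinates of $p$ that are free in $\pi$, whereas the probability of reaching $\pi$ depends only on the others. These two quantities are therefore independent. Summing over the nodes of $\mathsf T$, the expected error is at most $(3kW+1)\sqrt{2\tau}\,(8/\sqrt c)^k$. This is at most $\eps$ for some $b=O(k\log\frac1c+\log\frac1{\eps\delta})$.
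\end{proof}

\section{Lookahead Does Not Achieve the Tradeoff}

In this section labels are in $\zo$. Let $\mathscr G:[0,1]\to[0,1]$ be strongly concave, with $|\mathscr G(u)-\mathscr G(v)|=O(|u-v|^{1/2})$. Entropy and Gini impurity both qualify. The \emph{impurity} of a tree is the expectation of $\mathscr G(\text{mean label at the leaf})$ over a random input. At each node, \emph{$h$-step lookahead} finds a subtree of depth $h$ on the free variables with the least impurity, and queries its root.

\begin{proposition}\label{prop:lookahead}
Fix $\mathscr G$ and $\delta$. For all large $k$ there is a depth-$k$ target such that, for every $1\le h\le k/8$ and every $p$ with coordinates in $[\delta,1-\delta]$, $h$-step lookahead has error at least $\delta-o(1)$ at depth $2^{\Omega(k)}$.
\end{proposition}

\begin{proof}
We use the target of~\cite{BLQT21}. Let $\ell=\lfloor\gamma k\rfloor$ for a small $\gamma=\gamma(\delta)$. By the Gilbert--Varshamov bound, there is a linear map $z:\mathbb F_2^{k-1}\to\mathbb F_2^\ell$ such that every nonzero combination of its outputs is a parity of at least $k/4$ inputs. Let $f(a,y)=y_{z(a)}$, and let $\bar y$ be the average of the $2^\ell$ memory bits.

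After at most $h$ addressing bits are fixed, each of these parities has bias at most $(1-2\delta)^{k/8}$. By Fourier inversion, each value of $z$ then has probability within $(1-2\delta)^{k/8}$ of $2^{-\ell}$. So under any restriction that fixes at most $h$ addressing bits, the means of $f$ and $\bar y$ differ by at most $2^\ell(1-2\delta)^{k/8}\le2^{-6\ell}$.

Consider a node that fixes only memory bits and leaves at least $h$ of them free. The impurities of any depth-$h$ subtree with respect to $f$ and to $\bar y$ differ by $O(2^{-3\ell})$. Suppose that such a subtree has an addressing bit at its root. Its impurity with respect to $\bar y$ is a weighted average of those of its two child subtrees. Replace it by the better child, and append a query to a free memory bit at every leaf. By strong concavity, this lowers the impurity with respect to $\bar y$ by $\Omega(2^{-2\ell})$, and so it also lowers the impurity with respect to $f$. Lookahead therefore queries a memory bit.

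Up to depth $2^\ell-h$, the hypothesis is thus a function of $y$ alone, and its error is at least $\E\min\{\bar y,1-\bar y\}-2^{-6\ell}$. This is at least $\delta-o(1)$, since $\bar y$ has mean in $[\delta,1-\delta]$ and variance at most $2^{-\ell}$.
\end{proof}

\section{Conclusion}

In the smoothed setting, the answer to $(\star)$ is $2^{\Theta(k/h)}$, up to $\mathrm{poly}(k)$ factors. The exponential depth found by Blanc, Lange, Qiao, and Tan cannot be avoided by any change of splitting criterion that keeps the order constant. Raising the order does help, provided that the extra statistics are used to look for interactions.

Our two bounds differ by a constant factor in the exponent, and we do not know whether $k/(h+1)$ is the exact value, even for $h=1$. Our lower bound also allows a rule to consult only the path to the current node. It would be interesting to know what can be gained by sharing statistics between different branches, or between the trees of an ensemble.

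\begin{thebibliography}{BLQT21}\small

\bibitem[BdW02]{BdW02} H.~Buhrman and R.~de~Wolf. Complexity measures and decision tree complexity: a survey. \emph{Theoretical Computer Science}, 288, 2002.

\bibitem[BDM20]{BDM20} A.~Brutzkus, A.~Daniely, and E.~Malach. ID3 learns juntas for smoothed product distributions. In \emph{COLT}, 2020. arXiv:1906.08654.

\bibitem[BFSO84]{BFSO84} L.~Breiman, J.~Friedman, C.~Stone, and R.~Olshen. \emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem[BGLT20]{BGLT20} G.~Blanc, N.~Gupta, J.~Lange, and L.-Y.~Tan. Universal guarantees for decision tree induction via a higher-order splitting criterion. In \emph{NeurIPS}, 2020. arXiv:2010.08633.

\bibitem[BLP+23]{BLP23} G.~Blanc, J.~Lange, C.~Pabbaraju, C.~Sullivan, L.-Y.~Tan, and M.~Tiwari. Harnessing the power of choices in decision tree learning. In \emph{NeurIPS}, 2023. arXiv:2310.01551.

\bibitem[BLQT21]{BLQT21} G.~Blanc, J.~Lange, M.~Qiao, and L.-Y.~Tan. Decision tree heuristics can fail, even in the smoothed setting. In \emph{APPROX/RANDOM}, 2021. arXiv:2107.00819.

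\bibitem[EM04]{EM04} S.~Esmeir and S.~Markovitch. Lookahead-based algorithms for anytime induction of decision trees. In \emph{ICML}, 2004.

\bibitem[GLHT26]{GLHT26} A.~Gao, T.~Liu, R.~Han, and L.~Tian. Learned look-ahead splitting rule for CART. arXiv:2609.16440, 2026.

\bibitem[Hal77]{Hal77} G.~Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Periodica Mathematica Hungarica}, 8, 1977.

\bibitem[Kau68]{Kau68} R.~Kaufman. On Hausdorff dimension of projections. \emph{Mathematika}, 15, 1968.

\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45, 1998.

\bibitem[KST09]{KST09} A.~T.~Kalai, A.~Samorodnitsky, and S.-H.~Teng. Learning and smoothed analysis. In \emph{FOCS}, 2009.

\bibitem[KT08]{KT08} A.~T.~Kalai and S.-H.~Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.

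\bibitem[Lue98]{Lue98} G.~Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Structures \& Algorithms}, 12, 1998.

\bibitem[Mid04]{Mid04} G.~Midrij\=anis. Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168, 2004.

\bibitem[MS95]{MS95} S.~Murthy and S.~Salzberg. Lookahead and pathology in decision tree induction. In \emph{IJCAI}, 1995.

\bibitem[Qui86]{Qui86} J.~R.~Quinlan. Induction of decision trees. \emph{Machine Learning}, 1, 1986.

\bibitem[Qui93]{Qui93} J.~R.~Quinlan. \emph{C4.5: Programs for Machine Learning}. Morgan Kaufmann, 1993.

\bibitem[TKB24]{TKB24} Y.~S.~Tan, J.~M.~Klusowski, and K.~Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.

\bibitem[Zyg59]{Zyg59} A.~Zygmund. \emph{Trigonometric Series}, second edition. Cambridge University Press, 1959.

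\end{thebibliography}
\end{document}
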